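# Mean Delay versus Strict Deadline for Variable-Length Feedback Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider variable-length codes with noiseless output feedback over a discrete memoryless channel with positive transition probabilities and capacity $C>0$. The number of messages $M$ grows exponentially and the error probability decays exponentially. At every positive rate and exponent, we characterize the first-order pairs of mean delay and strict deadline by an exact reduction to a scheduling problem with fixed-length coding constraints. The reduction shows that Burnashev's optimal mean delay is attainable with a deadline that exceeds the shortest feasible one by at most $(1-J^*/C_1)(\log M)/C$, to first order. Here $C_1$ is Burnashev's constant and $J^*$ is the red-alert exponent. An excess can be unavoidable. For a family of low-noise channels with large alphabets we find the limiting region explicitly, and no code is optimal in both mean delay and deadline. The family shows that the bound is asymptotically sharp for every ratio $J^*/C_1\in[1/2,1)$.

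## I. Introduction

Feedback does not raise the capacity of a discrete memoryless channel (DMC), but it lets the receiver stop as soon as it is confident. Burnashev [1] showed that the least mean delay for $M$ messages and a small error probability $\epsilon$ is, to first order,

$$\frac{\log M}{C}+\frac{\log(1/\epsilon)}{C_1},\tag{1}$$

where $C_1$ is the largest divergence between two rows of the channel. Yamamoto and Itoh [2] attained (1) with a data phase followed by a confirmation phase. Polyanskiy et al. [3] studied such variable-length feedback (VLF) codes at fixed $\epsilon$, where Yavas [4] recently determined the second-order term. These results constrain the mean delay. If only the largest delay is constrained, a fixed-length code is optimal. Its error exponent, studied since Berlekamp [5], was recently characterized for every DMC by Zong [6].

Real-time traffic needs both a small mean and a guaranteed deadline $L$. Kim, Sung, and Le-Ngoc [7] therefore proposed to maximize the average transmission rate (ATR) under periodic decoding:

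$$\max\ \frac{\log M}{\mathbb E[\text{delay}]}\quad\text{s.t.}\quad \Pr[\widehat W\ne W]\le\epsilon,\quad \Pr[\text{delay}\le L]=1.\tag{2}$$

For fixed $\epsilon$, with a stop signal as the only feedback, they achieved an ATR of $C-O(1/L)$. Gopala et al. [8] gave achievable exponents for retransmission protocols with a deadline.

The closest work on full output feedback is by Lalitha and Javidi [9]. Their code runs one Yamamoto–Itoh round and, if it fails, starts afresh with a fixed-length code. Its deadline is the sum of (1) and the length of that entire code. Their converse treats the two delay constraints separately. This leaves open how much of the sum is needed, and whether the two constraints interact at all.

In this paper we study (2) with full output feedback and exponentially small $\epsilon$, for DMCs with positive entries. Theorem 1 reduces the whole tradeoff between mean delay and deadline to a fixed-length problem. Theorem 2 bounds the extra deadline needed to attain (1). The bound does not depend on $\epsilon$, and the confirmation phase contributes nothing to it. Theorem 3 evaluates the tradeoff for a family of channels. It shows that the constraints do interact: the optimal exponent under both can be strictly smaller than the smaller of the two separate optimal exponents.

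Logarithms are natural unless a base is shown. We write $y^k=(y_1,\dots,y_k)$, and $D(\cdot\|\cdot)$ denotes relative entropy.

## II. Problem Statement

*Channel:* The alphabets $\mathcal X,\mathcal Y$ are finite, the transition probabilities $V_x(y)$ are all positive, and $C>0$. An input distribution $P$ has output distribution $Q_P$ and mutual information $I(P)$. Define

$$J(P)=\max_x D(Q_P\|V_x),\qquad C_1=\max_{x,x'}D(V_x\|V_{x'}).$$

All capacity-achieving $P$ have the same $Q_P$. Their common value of $J(P)$ is the red-alert exponent $J^*$ of [10].

*$(l,d)$ VLF code:* A code with $M$ messages, decoding period $d$, and at most $l$ decoding attempts consists of:

1. Common randomness $U$, independent of the uniform message $W$.
2. Encoders $X_i=f_i(U,W,Y^{i-1})$.
3. A stopping time $\tau\le l$ of the filtration $\sigma(U,Y^{dk})$, $k\ge0$.
4. A decision $\widehat W$ based on $(U,Y^{d\tau})$.

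The delay is $d\tau$ and the deadline is $L=dl$. As in [3], and unlike in [7], the encoder may use past outputs.

*Optimization problem:* Fix $R,E>0$ and a sequence of periods $d=d_n=o(n)$. Let $\mathcal R(R,E)$ be the set of pairs $(\nu,\lambda)$ such that, for every $\delta>0$ and infinitely many $n$, some code satisfies

$$M\ge e^{n(R-\delta)},\quad \Pr[\widehat W\ne W]\le e^{-n(E-\delta)},\quad d\,\mathbb E[\tau]\le n(\nu+\delta),\quad L\le n(\lambda+\delta).\tag{3}$$

This set is closed. The asymptotic form of (2) is to maximize $R/\nu$ subject to $(\nu,\lambda)\in\mathcal R(R,E)$. Put

$$\nu_B=\frac RC+\frac E{C_1},\qquad \lambda_F=\inf\{\lambda:(\lambda,\lambda)\in\mathcal R\},\qquad \lambda_B=\inf\{\lambda:(\nu_B,\lambda)\in\mathcal R\}.$$

Here $\lambda_F$ is the optimal normalized length of a fixed-length feedback code, and hence the shortest feasible deadline. It is finite by the random-coding bound. The quantity $\lambda_B\ge\lambda_F$ is the shortest deadline compatible with Burnashev's mean delay.

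## III. Achievability Analysis

Our code sends the message in pieces and reports a wrongly decoded piece with an alarm symbol. This device goes back to Kudryashov [11]. It was developed for unequal error protection in [10], [12], where the tradeoff between $I(P)$ and $J(P)$ also appears. To meet the deadline, we add a fallback code that retains the evidence collected so far.

*Schedule:* Let $\mathcal K$ be the convex hull of the points $(I(P),J(P))$. It is compact, and convexity of divergence gives $\mathcal K\subseteq[0,C]\times[0,C_1]$ and $C\le C_1$. It contains $(0,C_1)$. Its only point with first coordinate $C$ is $(C,J^*)$.

A *schedule* of duration $T$ is a path $(A(t),B(t))$, $0\le t\le T$, that starts at the origin and has all its difference quotients in $\mathcal K$. The coordinate $A$ counts delivered information, and $B$ counts evidence against messages that have fallen behind. The schedule is *complete* if

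$$B(T)-B(s)\ge E\quad\text{whenever }A(s)<R.\tag{4}$$

In a complete schedule $A$ reaches $R$. The first time $t^*$ at which it does so satisfies

$$t^*\ge R/C,\qquad T-t^*\ge E/C_1.\tag{5}$$

*Fallback code:* Given a schedule and $\lambda\ge T$, an $(n,\delta,t)$ *fallback code* is a fixed-length feedback code of length at most $n(\lambda-t+\delta)$. Its messages are numbered $1,2,\dots$, and their conditional error probabilities satisfy $\epsilon(1)\le e^{-n(E-\delta)}$ and

$$\epsilon(m)\le e^{-n(E-B(t)+B(s)-\delta)}\quad\text{for all }s\in[0,t]\text{ and }m\le e^{n(R-A(s)-\delta)}.\tag{6}$$

The schedule is *$\lambda$-safe* if, for every $\delta>0$, there are infinitely many $n$ for which fallback codes exist at all $t\in[0,T]$.

Now fix a complete $\lambda$-safe schedule and a small $\eta>0$. In this section, constants in $O(\eta)$ depend only on the channel and $T$.

*Codebook:* Divide $[0,T]$ into intervals of length at most $\eta$. On each interval, write the difference quotient as a finite convex combination of points $(I(P),J(P))$, and subdivide accordingly. This gives times $0=t_0<\dots<t_K=T$ and distributions $P_1,\dots,P_K$ such that

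$$\sum_{i\le j}(t_i-t_{i-1})\big(I(P_i),J(P_i)\big)$$

is within $C_1\eta$ of $(A(t_j),B(t_j))$ in each coordinate.

Let $K^*$ be the last $j$ with $A(t_j)\le R-(2C_1+1)\eta$. Block $j$ has length $n_j=\lceil n(t_j-t_{j-1})\rceil$ and $M_j$ independent codewords, each drawn i.i.d. from $P_j$, where

$$M_j=\big\lfloor e^{n(1-\eta)(t_j-t_{j-1})I(P_j)}\big\rfloor\ \text{ for } j\le K^*,\qquad M_j=1\ \text{ for }j>K^*.$$

The message is $(W_1,\dots,W_K)$, with $W_j\in\{1,\dots,M_j\}$. For large $n$ we have $\log M\ge n(R-O(\eta))$ and

$$\prod_{j\ge i}M_j\le e^{n(R-A(t_{i-1})-\eta)}\quad\text{for }i\le K^*.\tag{7}$$

*Encoder:* If all earlier pieces were decoded correctly, the encoder sends the codeword of $W_j$ in block $j$. Otherwise it repeats an alarm symbol $x$ with $D(Q_{P_j}\|V_x)=J(P_j)$.

*Decoder:* Block $j$ *passes* if its output type lies in a fixed neighborhood of $Q_{P_j}$. By the method of types, we can choose the neighborhood so that, for large $n$, an alarm block passes with probability at most $e^{-n_j(J(P_j)-\eta)}$. After a pass, the decoder estimates $W_j$ by maximum likelihood. If all blocks pass, it outputs these estimates.

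If block $j$ fails, both ends rank the messages by the length of their common prefix with $(\widehat W_1,\dots,\widehat W_{j-1})$, longest first, breaking ties in a fixed order. The rank of $W$ is then sent with the $(n,\eta,t_j)$ fallback code. In either case the decision is announced at the next multiple of $d$.

*Lemma 1:* If a complete $\lambda$-safe schedule has duration $T$, then $(T,\lambda)\in\mathcal R(R,E)$.

*Proof:* The delay never exceeds $n(\lambda+\eta)+K+d$. By the random-coding theorem and the law of large numbers, with probability $1-o(1)$ all pieces are decoded correctly and all blocks pass. The mean delay is therefore at most $nT+o(n)$.

Suppose that all blocks pass and the first wrong piece is $i$. Then $i\le K^*$, so $A(t_i)<R$, and every later block is an alarm block that passes. By (4), this event has probability at most

$$e^{-n(B(T)-B(t_i)-O(\eta))}\le e^{-n(E-O(\eta))}.$$

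Suppose instead that block $j$ fails. Let $i<j$ be the first wrong piece, and set $i=j$ if there is none. Blocks $i+1,\dots,j-1$ are alarm blocks that pass, so a given pair $(i,j)$ has probability at most $e^{-n(B(t_j)-B(t_{i-1})-O(\eta))}$. The rank of $W$ is at most $\prod_{k\ge i}M_k$.

If $i\le K^*$, then (6) and (7) bound the fallback error by $e^{-n(E-B(t_j)+B(t_{i-1})-\eta)}$. If $i>K^*$, the rank is 1 and the fallback error is at most $e^{-n(E-\eta)}$. Each pair $(i,j)$ thus contributes at most $e^{-n(E-O(\eta))}$. There are at most $K^2$ pairs, and $\eta$ is arbitrary. $\blacksquare$

## IV. Converse Analysis

We next extract a schedule from an arbitrary code. We follow one typical output sequence and show that the continuations of the code along it are fallback codes.

*Lemma 2:* If $(\nu,\lambda)\in\mathcal R(R,E)$, there is a complete $\lambda$-safe schedule of duration $T=\min\{\nu,\lambda\}$.

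*Proof:* Fix $\delta>0$ and a code satisfying (3) with $n$ large. After it stops, let the encoder send a fixed symbol. Put $b=\lceil\sqrt n\rceil$ and $\kappa=n^{4/5}$, and let $N$ be the least multiple of $b$ with $N\ge n(T+2\delta)$. In this proof $j\le k$ range over the multiples of $b$ in $[0,N]$.

Let $G^k$ be the sequence of joint input-output types of the successive length-$b$ blocks up to time $k$. Let $\mathcal H_i$ be generated by $U$, $Y^i$, and the types of the blocks completed by time $i$. Let $P_i$ be the law of $X_i$ given $\mathcal H_{i-1}$. Then $Q_i=Q_{P_i}$ is the law of $Y_i$ given $\mathcal H_{i-1}$. Define

$$A_k=\sum_{i\le k}I(P_i),\qquad B_k=\sum_{i\le k}J(P_i).$$

Write $x_i(m)=f_i(U,m,Y^{i-1})$. Let $S_k$ be the set of messages whose inputs have the type sequence $G^k$ with $Y^k$. It contains $W$, and its members have equal likelihoods. The chain rule gives

$$\frac{|S_k|}{M}\prod_{i\le k}V_{X_i}(Y_i)=\Pr[Y^k,G^k\mid U]=\Gamma_k\prod_{i\le k}Q_i(Y_i).\tag{8}$$

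Here $\Gamma_k$ is the product of the conditional probabilities of the realized types, each given $U$, the earlier types, and the outputs through the end of its block.

Let $\epsilon_k=\Pr[\widehat W\ne W\mid U,Y^k]$. With probability $1-o(1)$, the following hold for all $j\le k$:

(a) $\sum_{i\le k}\log\frac{V_{X_i}(Y_i)}{Q_i(Y_i)}\le A_k+\kappa$.

(b) $\Gamma_k\ge e^{-\kappa}$.

(c) $\Pr[Y^k\mid U]\le e^{\kappa}\prod_{i\le k}Q_i(Y_i)$.

(d) $\epsilon_k\le e^{\kappa-n(E-\delta)}$.

(e) At least half of the messages $m\in S_j$ satisfy $\sum_{i=j+1}^k\log\frac{Q_i(Y_i)}{V_{x_i(m)}(Y_i)}\le B_k-B_j+\kappa$.

To verify these, note that the log ratios are bounded because the channel is positive. In (a), the sum minus $A_k$ is an $\mathcal H_k$-martingale with $O(n/b)$ increments of size $O(b)$, so Azuma's inequality applies. Statements (b)–(d) follow from Markov's inequality and

$$\mathbb E[1/\Gamma_k]\le(b+1)^{|\mathcal X||\mathcal Y|N/b}=e^{o(\kappa)},\qquad \mathbb E\frac{\Pr[Y^k\mid U]}{\prod_{i\le k}Q_i(Y_i)}=1,\qquad \mathbb E[\epsilon_k]\le e^{-n(E-\delta)}.$$

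For (e), condition on $\mathcal H_j$, which determines $S_j$. For each fixed $m$, the $i$th summand has conditional mean $D(Q_i\|V_{x_i(m)})\le J(P_i)$. By Azuma's inequality, the expected fraction of $S_j$ that violates the bound is $e^{-\Omega(n^{3/5})}$, and Markov's inequality applies. A union bound over the $O(n)$ pairs $(j,k)$ proves (a)–(e).

Also, $\Pr[d\tau\le N]\ge\delta/(T+2\delta)$. We may therefore fix a realization on which $d\tau\le N$ and (a)–(e) hold. By (8), (a), and (b),

$$|S_j|\ge Me^{-A_j-2\kappa}.\tag{9}$$

By (8), (b), and (c), every message counted in (e) has posterior probability

$$\begin{aligned}\Pr[W=m\mid U,Y^k]&=\frac{\Gamma_j}{|S_j|}\cdot\frac{\prod_{i\le k}Q_i(Y_i)}{\Pr[Y^k\mid U]}\prod_{i=j+1}^k\frac{V_{x_i(m)}(Y_i)}{Q_i(Y_i)}\\&\ge\frac{e^{-(B_k-B_j)-3\kappa}}{|S_j|}.\end{aligned}$$

The continuation of the code after $(U,Y^k)$ is a feedback code of length $\max\{L-k,0\}$. Its error probability, averaged over this posterior, is $\epsilon_k$. By (d) and Markov's inequality, at least $|S_j|/4$ of its messages have conditional error probability at most

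$$4\exp\{-n(E-\delta)+B_k-B_j+4\kappa\}.\tag{10}$$

Number its messages in order of increasing error probability. Then (10) holds for the first $\lceil|S_j|/4\rceil$ messages, simultaneously for all $j\le k$. In particular, it holds for message 1 with $j=k$.

Carry this out along a sequence with $\delta\to0$ and $n\to\infty$. The linear interpolations of $k/n\mapsto(A_k,B_k)/n$ have slopes in $\mathcal K$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,T]$ to a schedule $(A,B)$. Taking $j=b\lceil ns/b\rceil$ and $k=b\lceil nt/b\rceil$ in (9) and (10) shows that this schedule is $\lambda$-safe.

At $k=N$ the decision has already been made, so all messages but one have error probability 1. If $A(s)<R$, then (9) gives $|S_j|\ge8$ eventually, and so (10) must be at least 1. In the limit this is (4). $\blacksquare$

*Theorem 1:* For a DMC with positive entries and $C>0$, and for any $R,E>0$, the pair $(\nu,\lambda)$ belongs to $\mathcal R(R,E)$ if and only if there is a complete $\lambda$-safe schedule of duration at most $\min\{\nu,\lambda\}$.

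*Proof:* Combine Lemmas 1 and 2. $\blacksquare$

Let $(A^*,B^*)$ be the schedule that moves with slope $(C,J^*)$ for time $R/C$ and then with slope $(0,C_1)$ for time $E/C_1$. It is complete.

*Theorem 2:* Under the same assumptions, every $(\nu,\lambda)\in\mathcal R(R,E)$ has $\nu\ge\nu_B$. The deadline $\lambda_B$ is the least $\lambda\ge\nu_B$ for which $(A^*,B^*)$ is $\lambda$-safe, and

$$\lambda_F\le\lambda_B\le\lambda_F+\Big(1-\frac{J^*}{C_1}\Big)\frac RC.\tag{11}$$

*Proof:* By (5), a complete schedule has duration at least $\nu_B$. Equality forces slope $(C,J^*)$ until time $R/C$, and slope $C_1$ for $B$ afterwards. Condition (6) is vacuous when $A(s)\ge R$, so the later values of $A$ are irrelevant. The first two claims now follow from Theorem 1.

For the upper bound, Theorem 1 provides a complete $\lambda_F$-safe schedule $(A,B)$, whose duration is at least $\nu_B$. Define $\tilde t=B^*(t)/C_1\le t$, and define $\tilde s$ likewise. If $s\le t$ and $A^*(s)<R$, then

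$$A(\tilde s)\le Cs=A^*(s),\qquad B(\tilde t)-B(\tilde s)\le C_1(\tilde t-\tilde s)=B^*(t)-B^*(s).$$

Hence a fallback code for $(A,B)$ at time $\tilde t$ meets the error requirements for $(A^*,B^*)$ at time $t$. Its length is at most $n(\lambda_F-\tilde t+\delta)$. Since $t-\tilde t\le(1-J^*/C_1)R/C$, we obtain (11). $\blacksquare$

Remarks:

1. Theorem 1 is a reduction and not a single-letter formula. Safety is a fixed-length condition, and at $t=0$ it already involves the fixed-length feedback reliability function $E_F$ of [6].
2. Normalize the mean delay to 1, with $R<C$ and $\lambda\ge1$. By (11), the exponent
$$\min\{C_1(1-R/C),\ \lambda'E_F(R/\lambda')\},\qquad \lambda'=\lambda-(1-J^*/C_1)R/C,$$
is achievable. The bound in [9, Theorem 1] has the smaller length $\lambda-1$ in place of $\lambda'$, and the random-coding exponent in place of $E_F$.
3. The proofs give the same region if the mean constraint in (3) is replaced by $\Pr[d\tau>n(\nu+\delta)]\le\delta$.

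## V. Tradeoff Analysis

We now construct channels with $\lambda_B>\lambda_F$. A code that attains (1) must produce a leading candidate as early as possible, when its many competitors are only weakly discredited. On our channels, testing that candidate and separating the competitors call for different inputs, and doing both takes extra time.

*Channel:* Fix integers $p\ge2$ and $p\le g\le2p-2$, and put $v=2p-1-g\ge1$. For an integer $q$, let $\mathcal X=\mathcal Y$ be the disjoint union of three groups, with

$$|\mathcal X_1|=q^{2p},\qquad|\mathcal X_2|=q^{2p-1},\qquad|\mathcal X_3|=2q.$$

Define costs by $w(x,x)=0$ and, for $x\ne y$,

$$w(x,y)=\begin{cases}2p-1,&x,y\in\mathcal X_2,\\ 2p,&x,y\in\mathcal X_3,\\ g,&\text{otherwise.}\end{cases}$$

Set $V_x(y)=e^{-\Lambda w(x,y)}$ for $y\ne x$. We take $q$ large enough that $|\mathcal X|<2^q$, and then $\Lambda$ large enough that $V_x(x)\ge1/2$.

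The analysis uses Berlekamp's game of searching with lies [5], with weighted lies as in [13]. Each message has a *score*, equal to an initial value plus the costs $w(x_i(m),y_i)$ incurred so far. As in [6], we track a few messages individually and treat the rest as a group.

*Lemma 3:* Let $M\ge2$ and $\ell\ge1$. Take initial scores $c_1^0=0$ and $c_m^0\ge0$, and put $r_m^0=\lceil\log_q(4^\ell m\log M)\rceil$ for $2\le m\le M$. Suppose that

$$\sigma_0\le\min\Big\{\frac{c_m^0}{2},\ \frac{p\,(c_m^0-r_m^0)}{2p-1}\Big\}\quad\text{for }2\le m\le M.\tag{12}$$

Then some feedback code of length $\ell$ satisfies, for all $m$,

$$\epsilon(m)\le|\mathcal X|^\ell\exp\{-\Lambda(\sigma_0+p\ell-2p-c_m^0)\}.$$

*Proof:* Let $c_m$ be the current score. After $k$ steps, put $\sigma=\sigma_0+pk$. Message 1 is *listed* from the start. Every other message has a counter $r_m$, initially $r_m^0$, and becomes listed when $r_m\le0$. There are two kinds of step.

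- A *slow* step is used if some listed message has score below $\sigma-p$. Listed messages send distinct symbols from one half of $\mathcal X_3$. Unlisted messages send independent uniform symbols from the other half. If an unlisted message's symbol equals the output, its counter falls by 1.
- A *fast* step is used otherwise. All messages send independent uniform symbols from $\mathcal X_2$. If an unlisted message's symbol equals the output, its counter falls by $2p-1$.

The procedure halts if the list grows beyond $q$ messages. We first exclude this. Fix an output sequence. In each step, the quantities $q^{r_m^0-r_m}$ are multiplied by conditionally independent factors of mean at most 2. Hence $q$ given messages other than 1 all become listed with probability at most the product of their values of $2^\ell q^{-r_m^0}$. By a union bound over these sets and over output sequences, the probability that the procedure halts on some output sequence is at most

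$$|\mathcal X|^\ell\Big(\sum_{m=2}^M2^\ell q^{-r_m^0}\Big)^q\le|\mathcal X|^\ell\,2^{-q\ell}<1.$$

Fix random choices for which it never halts. We claim that at all times

$$(p-1)c_h+p(c_m-r_m)\ge(2p-1)\sigma\quad\text{for all }h\text{ and all unlisted }m,\tag{13}$$

$$c_h+c_m\ge2\sigma-4p\quad\text{for all }h\ne m.\tag{14}$$

Both hold initially by (12). In the induction, primes denote values after a step, and "listed" refers to the status before it.

In a fast step, either every score rises by $g\ge p$, or $c_m-r_m$ rises by $2p-1$ for every unlisted $m$. This preserves (13). Before the step, every unlisted message has $c_m\ge\sigma$, by (13) with $h=m$. Thus all scores are at least $\sigma-p=\sigma'-2p$, which gives (14).

In a slow step, take $h$ listed and $m$ unlisted. The left side of (13) rises by at least

- $(2p-1)g$ if the output is outside $\mathcal X_3$;
- $2p^2$ if the output is the symbol of $h$;
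- $2p(p-1)+p$ otherwise.

Each amount is at least $p(2p-1)$, so (13) persists for these pairs. The listed message $h$ that triggered the step has $c_h'<\sigma'$. Its inequality gives $c_m'-r_m'>\sigma'$ for every unlisted $m$. Since $r_m'\ge0$, also $c_m'>\sigma'$. This proves (13) and (14) when both messages are unlisted. Finally, a pair containing a listed message uses two distinct symbols of $\mathcal X_3$, so its total score rises by at least $2p$. This preserves (14).

Decode to a message of least final score. If $m$ is not decoded, then (14) gives $c_m\ge\sigma_0+p\ell-2p$. Under $m$, each output sequence has probability at most $e^{-\Lambda(c_m-c_m^0)}$. Summing over output sequences proves the lemma. $\blacksquare$

*Lemma 4:* Let $r^0\ge0$ be an integer, $0\le c^0\le z$, and $z\ge2p(r^0+1)$. Suppose that a feedback code of length $\ell$ has $\epsilon(1)<2^{-\ell}e^{-\Lambda z}$, and has $(8q)^{r^0}$ other messages with $\epsilon(m)<2^{-\ell}e^{-\Lambda(z-c^0)}$. Then

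$$\ell>\frac zp+\frac{r^0-c^0}{2p-1}-1.\tag{15}$$

*Proof:* Give message 1 initial score 0, and give the other specified messages initial score $c^0$. Assume that (15) fails. We construct an output sequence on which two of these messages finish with score at most $z$. One of the two is not decoded, and since $V_x(x)\ge1/2$, this sequence alone violates its error bound.

In the first stage we maintain a message $h$ with score at most $a$, and a set $S$ of at least $(8q)^r$ other messages with scores at most $c$. We keep $a\le c$. Initially $h=1$ and $(a,c,r)=(0,c^0,r^0)$. While $c<a+2pr$, which implies $r\ge1$, choose the next output as follows.

1. If $h$ sends a symbol outside $\mathcal X_3$, output it. Raise $c$ by $2p-1$.
2. If $h$ sends a symbol in $\mathcal X_3$ and at least half of $S$ send symbols outside $\mathcal X_3$, output the symbol of $h$ and keep those members. Raise $c$ by $g$ and lower $r$ by 1.
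3. Otherwise, output the symbol of $\mathcal X_3$ most often sent by $S$, and keep its senders. There are at least $|S|/(4q)\ge2(8q)^{r-1}$ of them. Raise $a$ by $2p$ and lower $r$ by 1. If now $a>c$, remove one member from $S$, make it the new $h$, and set $a=c$.

The quantity $a+2pr$ never increases, so $a\le c\le z$ throughout. The quantity $\Psi=(p-1)a+p(c-r)$ rises by at most $p(2p-1)$ per step, where case 2 uses $g\le2p-2$. If the code ends during this stage, we are done.

Otherwise the stage ends after $k$ steps with $c\ge a+2pr$. This inequality is equivalent to $(a+c)/2\le\Psi/(2p-1)$, so

$$\frac{a+c}{2}\le\frac{p(c^0-r^0)}{2p-1}+pk.$$

Keep $h$ and one member of $S$, with score bounds $a$ and $c$. At each remaining step, output the symbol of the message with the larger bound, and raise the other bound by $2p$. The mean of the two bounds rises by $p$ per step. Because (15) fails, it stays at most $z-p$ through step $\ell$. A newly raised bound exceeds the new mean by at most $p$, so both bounds stay at most $z$. $\blacksquare$

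To state the tradeoff, put

$$\nu_0=1+\frac1{2p-1},\qquad\lambda_0=2+\frac1{2p-1},$$

and let $\mathcal P$ be the set of pairs $(\nu,\lambda)$ satisfying

$$\nu\ge1+\frac1{2p},\qquad\lambda\ge\lambda_0,\qquad(\lambda-\lambda_0)+v(\nu-\nu_0)\ge0.\tag{16}$$

*Theorem 3:* For the channel above, take $R=\log q$ and $E=2p\Lambda$. For every $\eta>0$, if $q$ is large enough and then $\Lambda$ is large enough,

$$\mathcal R(R,E)+(\eta,\eta)\subseteq\mathcal P,\qquad \mathcal P+(\eta,\eta)\subseteq\mathcal R(R,E).\tag{17}$$

In the same iterated limit, $J^*/C_1\to g/(2p)$ and

$$\liminf\frac{\lambda_B-\lambda_F}{(1-J^*/C_1)R/C}\ge\frac{2pv}{(2p-1)(v+1)}>\frac{v}{v+1}.\tag{18}$$

*Proof:* Here $o(1)$ refers to the limit $\Lambda\to\infty$ followed by $q\to\infty$. Where $n$ occurs, it tends to infinity first. Write $\bar A=A/R$ and $\bar B=B/\Lambda$.

As $\Lambda\to\infty$, uniformly in $P$, the information $I(P)$ tends to the entropy of $P$, and $J(P)/\Lambda$ tends to $\max_x\sum_yP(y)w(x,y)$. Capacity-achieving distributions therefore tend to the uniform distribution, and

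$$R/C\to\frac1{2p},\qquad C_1/\Lambda\to2p,\qquad J^*/\Lambda\to g.\tag{19}$$

We begin with the first inclusion in (17). If $P$ gives mass $\phi_i$ to $\mathcal X_i$, then

$$\begin{aligned}I(P)/R&\le2p\phi_1+(2p-1)\phi_2+\phi_3+o(1),\\ J(P)/\Lambda&\le g\phi_1+(2p-1)\phi_2+2p\phi_3+o(1).\end{aligned}$$

We have $g+2pv=(2p-1)(v+1)\ge2p+v$. Hence every schedule satisfies, for bounded $t$,

$$\bar B(t)+v\bar A(t)\le(2p-1)(v+1)t+o(1).\tag{20}$$

Take $(\nu,\lambda)\in\mathcal R$ and a schedule from Theorem 1. By (5) and (19),

$$\nu\ge t^*+1-o(1)\ge1+\frac1{2p}-o(1).\tag{21}$$

If $\lambda>3$, the other two inequalities in (16) follow at once, so assume $\lambda\le3$. For $t\le\min\{t^*,1/(2p-1)\}$, apply Lemma 4 to an $(n,\delta,t)$ fallback code with small $\delta$. Use (6) with $s=0$, and take

$$z=\frac{n(E-4)}\Lambda,\qquad c^0=n\bar B(t),\qquad r^0=\Big\lfloor\frac{n(R-\delta)}{\log(8q)}\Big\rfloor-1.$$

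The error hypotheses hold because $\ell\le4n$ and $4\log2+\delta<4$. The conditions on $z$ hold for large $\Lambda$, because $z/n\to2p$, $\bar B(t)\le2p/(2p-1)+o(1)$, and $R<\log(8q)$. Letting $n\to\infty$ and $\delta\to0$ in (15) gives

$$\lambda\ge\lambda_0+t-\frac{\bar B(t)}{2p-1}-o(1).\tag{22}$$

At $t=0$ this is $\lambda\ge\lambda_0-o(1)$. If $t^*\ge1/(2p-1)$, then (21) gives $\nu\ge\nu_0-o(1)$, and the last inequality in (16) holds up to $o(1)$. Otherwise, use (20) and (22) at $t^*$, where $\bar A(t^*)=1$. Together with (21), they give

$$\lambda-\lambda_0\ge v\Big(\frac1{2p-1}-t^*\Big)-o(1)\ge v(\nu_0-\nu)-o(1).$$

For the second inclusion we may assume $\eta\le1$. The minimal points of $\mathcal P$ are

$$\nu=1+\frac{1-u}{2p-1},\qquad\lambda=2+\frac{1+vu}{2p-1},\qquad0\le u\le\frac1{2p}.$$

For such a point, use a schedule with three segments:

1. The uniform distribution on $\mathcal X_1$, for time $u$.
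2. The uniform distribution on $\mathcal X_2$, until the time $t^*$ at which $A=R$.
3. The point $(0,C_1)$, for time $E/C_1$.

This schedule is complete. Up to $o(1)$, the slopes of $(\bar A,\bar B)$ are $(2p,g)$, $(2p-1,2p-1)$, and $(0,2p)$. Its duration is therefore $\nu+o(1)$. Uniformly in $u$, we also have $t^*\le\lambda-2+o(1)$ and

$$\bar A(s)\ge\bar B(s)-o(1)\ \text{ for }s\le t^*,\qquad \bar B(t)\ge(2p-1)t-vu-o(1).\tag{23}$$

To construct a fallback code at time $t$, take $M=q^n$ and $\ell=\lfloor n(\lambda+\eta-t)\rfloor\le4n$. For $m\ge2$, let $s_m$ be the largest $s\le t$ with $m\le e^{n(R-A(s))}$, and set $c_m^0=n(\bar B(t)-\bar B(s_m))$. Then $s_m<t^*$ and $r_m^0\le n(1-\bar A(s_m)+o(1))$. The third slope and (23) give

$$\frac{c_m^0}2\ge np\,(t-t^*-o(1)),\qquad c_m^0-r_m^0\ge n(\bar B(t)-1-o(1)).$$

Consequently (12) holds with $\sigma_0=np(t-\lambda+2-o(1))$. Lemma 3 yields

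$$\epsilon(m)\le\exp\{-n\Lambda p(2+\eta-o(1))+\Lambda c_m^0\}\le e^{-nE+\Lambda c_m^0}.$$

This implies (6) and the required bound on $\epsilon(1)$. The schedule is thus $(\lambda+\eta)$-safe, and Lemma 1 completes the proof of (17).

Finally, (17) and (19) give $\lambda_F\to\lambda_0$, $\nu_B\to1+1/(2p)$, and

$$\lambda_B-\lambda_F\ge\frac{v}{2p(2p-1)}-o(1).$$

The denominator in (18) tends to $(v+1)/(4p^2)$, which proves (18). $\blacksquare$

Remarks:

1. For all sufficiently large $q$ and $\Lambda$, chosen in that order, $(\nu_B,\lambda_F)\notin\mathcal R$. Since $\mathcal R$ is closed, some pair with $\nu>\nu_B$ and $\lambda>\lambda_F$ also lies outside it. At that pair, either delay constraint alone permits exponent $E$, but the two together force a strictly smaller exponent.
2. Let $p\to\infty$ with $g/(2p)$ tending to any number in $[1/2,1)$. Then $v\to\infty$, and the bound in (18) tends to 1. The upper bound in (11) is therefore asymptotically sharp at each such ratio $J^*/C_1$.

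## VI. Illustrative Results

For $p=g=2$, the limiting region (16) is

$$\nu\ge5/4,\qquad\lambda\ge7/3,\qquad\nu+\lambda\ge11/3.$$

The table compares its two corners with the general bounds. All entries are limits in the sense of Theorem 3.

| Operating point | Mean $\nu$ | Deadline $\lambda$ | ATR$/\log q$ |
|---|---|---|---|
| Separate optima (not jointly achievable) | $5/4$ | $7/3\approx2.333$ | $4/5$ |
| Corner with the shortest deadline | $4/3$ | $7/3\approx2.333$ | $3/4$ |
| Corner with the smallest mean | $5/4$ | $29/12\approx2.417$ | $4/5$ |
| Guarantee of Theorem 2 | $5/4$ | $59/24\approx2.458$ | $4/5$ |
| Restarting as in [9], with an optimal fixed-length code | $5/4$ | $43/12\approx3.583$ | $4/5$ |

The shortest deadline is met by sending the data on $\mathcal X_2$, below capacity. Moving data to $\mathcal X_1$ lowers the mean delay, but each channel use saved on average adds one channel use to the deadline. Most of the overhead of restarting is avoidable: it falls from $5/4$ to $1/12$.

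## VII. Conclusions

For DMCs with positive entries and full output feedback, we characterized the first-order tradeoff between mean delay and a strict deadline at exponentially small error probability, in terms of fixed-length fallback codes. Burnashev's mean delay needs an extra deadline of at most $(1-J^*/C_1)(\log M)/C$. An explicit family shows that the extra deadline can be positive, and that the bound is asymptotically sharp for $J^*/C_1\in[1/2,1)$. We have not settled sharpness for smaller ratios, or the corresponding tradeoffs for channels with zero entries and for stop feedback.
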